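# MINIMAX ESTIMATION OF LOCATION FROM DEPENDENT DATA WITH ASYMMETRIC GROSS ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian sequence has an unknown mean, a positive spectral density, and known, geometrically decreasing correlations, not all zero. With probability at most ε, independently, each term is replaced by a gross error drawn from one unknown and possibly asymmetric distribution. In contrast with the independent case, the minimax asymptotic variance among all estimators is finite for every ε < 1. Except for at most countably many ε, it equals the reciprocal of a least Fisher information. It tends to the uncontaminated variance as ε → 0 if and only if at least half the variance of one Gaussian term is explained by the others. For small correlations of bounded range, its leading term and a least favorable distribution are found explicitly.

## 1. Introduction and minimax asymptotic variance

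Huber's theory of minimax variance [9] requires symmetric contamination. In an independent sample, asymmetric contamination cannot be distinguished from a shift, and no estimator is consistent. The theory for dependent samples has inherited this restriction. Gastwirth and Rubin [4] evaluated standard estimators under dependence. Portnoy ([14], [15]) found M-estimators which are minimax to first order in the correlation for moving averages of symmetric ε-contaminated normal variables (see also [12] and [16]). Where asymmetry is allowed, as in Künsch [11] and Martin and Yohai [13], it is a source of bias to be measured or bounded.

We show that if gross errors strike the observations of a correlated Gaussian sequence independently, then the dependence itself makes symmetry unnecessary. We then solve the resulting minimax problem among all estimators.

Let $\{Z_i\}$ be stationary and Gaussian, with mean 0, variance 1, correlations $r_j$ and spectral density $s(\omega)=\sum_j r_je^{ij\omega}$. Assume throughout that

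$$|r_j|\le C\alpha^{|j|}\ \text{ for some }\alpha<1,\qquad \min s>0,\qquad r_k\ne0\ \text{ for some }k\ge1. \tag{1.1}$$

This includes every stationary invertible ARMA scheme other than white noise. The correlations are known, except in Corollary 4.2. Let $(B_i,W_i)$ be i.i.d. pairs, independent of $\{Z_i\}$, with $B_i\in\{0,1\}$. For $i=1,\dots,n$ we observe

$$X_i=\theta+Z_i\quad\text{if }B_i=0,\qquad X_i=W_i\quad\text{if }B_i=1. \tag{1.2}$$

This is the replacement model of [13] with independent outliers. It differs from the model of [14], which contaminates the innovations. That model reduces by a linear transformation to the independent case, so symmetry cannot be dropped there.

The contamination is described by the measure $\mu(A)=P(B_i=1,\ W_i\in A)$. Write $|\mu|$ for its total mass, put $p=1-|\mu|$, and let $\mathcal M_\varepsilon=\{\mu:|\mu|\le\varepsilon\}$, where $\varepsilon<1$. Let $\Phi$ and $\phi$ be the standard normal law and density. For $\theta=0$ the marginal law $F=p\Phi+\mu$ ranges over all ε-contaminated normals.

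We let $W_i$ take values in the one-point compactification $\bar{\mathbb R}$, so that $\mathcal M_\varepsilon$ is weakly compact. This does not affect the minimax problem, since an infinite observation can be replaced by 0. The minimax asymptotic variance is

$$V(\varepsilon)=\lim_{c\to\infty}\ \limsup_{n\to\infty}\ \inf_{T}\ \sup_{\theta\in\mathbb R,\ \mu\in\mathcal M_\varepsilon}E_{\theta,\mu}\min\{n(T-\theta)^2,c\}, \tag{1.3}$$

where $T$ ranges over all estimators. The function $V$ is nondecreasing, and $V(0)=s(0)$ is the asymptotic variance of the mean of a clean sample. For white noise one would have $V(\varepsilon)=\infty$ for every $\varepsilon>0$.

For a finite signed measure $\eta$, let $I_n(\mu,\eta)$ be the Fisher information at $t=0$ along the line $(t,\mu+t\eta)$ of parameter values. It is defined precisely in (2.3). Put

$$I(\mu)=\inf_\eta\ \liminf_{n\to\infty} I_n(\mu,\eta)/n. \tag{1.4}$$

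**THEOREM 1.1.** *Assume (1.1) and (1.2). For $0\le\varepsilon<1$, the function $I$ attains a positive minimum $I_\varepsilon$ on $\mathcal M_\varepsilon$, and*

$$V(\varepsilon)\le V(\varepsilon+)=1/I_\varepsilon .$$

*In particular $V(\varepsilon)$ is finite, and it equals $1/I_\varepsilon$ outside an at most countable set of ε.*

The main result decides whether protection against a little contamination has any cost. Let

$$\tau^2=\operatorname{Var}(Z_0\mid Z_j,\ j\ne0)=\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{s(\omega)}\Big)^{-1}.$$

**THEOREM 1.2.** *Assume (1.1) and (1.2). If $\tau^2\le\frac12$, then $V(0+)=s(0)$. If $\tau^2>\frac12$, then $V(0+)>s(0)$.*

For a first order autoregression with coefficient $\rho$, the condition $\tau^2\le\frac12$ reads $\rho^2\ge\frac13$. For the scheme $Y_i+\rho Y_{i-1}+\rho Y_{i+1}$ of [14], with normal $Y_i$ and $0<|\rho|<\frac12$, standardization gives $\tau^2=(1-4\rho^2)^{3/2}/(1+2\rho^2)$. The threshold is then at $|\rho|\approx0.277$.

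For small correlations the solution is explicit. Put

$$f_0(x)=\phi(x)\max\Big\{1-\varepsilon,\ \big[\lambda_1x^2+\lambda_2(x^2-1)^2\big]^{1/2}\Big\},\qquad A_1=\int\frac{(\phi')^2}{f_0},\quad A_2=\int\frac{(\phi'')^2}{f_0}, \tag{1.5}$$

with $\lambda_1,\lambda_2>0$ chosen so that $\int f_0=1$ and $\lambda_1A_1=\lambda_2A_2$.

**THEOREM 1.3.** *In model (1.2), fix $0<\varepsilon<1$ and an integer $d\ge1$. Suppose that $r_j=0$ for $j>d$, and let $|r|^2=\sum_{j=1}^d r_j^2>0$. As $|r|\to0$,*

$$V(\varepsilon)=\frac{1+o(1)}{2(1-\varepsilon)^4A_1A_2\,|r|^2}.$$

Section 2 expresses $I(\mu)$ through estimating functions, and Section 3 uses them to prove Theorem 1.1. Sections 4 and 5 prove Theorems 1.2 and 1.3. Three technical lemmas are left to the appendix.

That dependence can make a nonparametric mixture identifiable is known in other models (Hall and Zhou [6], Gassiat and Rousseau [3]). Efficient information and one-step estimators are standard tools [1]. The constant $\frac12$ comes from the condition for a ratio of normal densities to be square integrable, which also governs the detection of sparse normal mixtures [2].

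## 2. The basic formula for the information

Let $\Sigma_D$ be the covariance matrix of $(Z_i)_{i\in D}$, let $\Sigma_n=\Sigma_{\{1,\dots,n\}}$, and let $\mathbf e=(1,\dots,1)'$. By (1.1), the vector $\Sigma_n\mathbf e-s(0)\mathbf e$ has bounded Euclidean norm. Hence

$$|\Sigma_n^{-1}\mathbf e-\mathbf e/s(0)|=O(1). \tag{2.1}$$

A *local function* is a bounded Borel function $\psi$ of the coordinates in a finite set $D$. Write $\psi_i$ for its translate by $i$, evaluated at the observations, and put

$$\|\psi\|_\mu^2=\sum_i\operatorname{Cov}_{0,\mu}(\psi_0,\psi_i).$$

Lemma A.1 gives the properties of this seminorm. Conditioning on the set $A$ of contaminated positions gives

$$E_{\theta,\mu}\psi=\sum_{A\subset D}(1-|\mu|)^{|D\setminus A|}\int E\,\psi\big((\theta+Z)_{D\setminus A},w_A\big)\,\mu^{\otimes A}(dw_A). \tag{2.2}$$

We use (2.2) also for signed $\mu$, with $|\mu|=\mu(\bar{\mathbb R})$. Its derivative at $(0,\mu)$ in the direction $(1,\eta)$ is $\dot\psi+\int\beta_\psi\,d\eta$, where

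$$\dot\psi=E\big[\psi(X)\,\mathbf e'\Sigma_D^{-1}Z_D\big],\qquad \beta_\psi(w)=\sum_{j\in D}E\big[\psi(X^{j\to w})-\psi(X^{j\to Z_j})\big].$$

Here $X^{j\to w}$ is $X$ with its $j$th coordinate set to $w$. Both $\dot\psi$ and $\beta_\psi$ depend on $\mu$. When $\mu=0$ and $\dot\psi=1$, the function $\beta_\psi$ is the influence functional of [13] for independent outliers at a point. Define

$$I_n(\mu,\eta)=\sup\Big\{\Big(\dot\psi+\int\beta_\psi\,d\eta\Big)^2:\ \psi=\psi(x_1,\dots,x_n)\text{ local},\ \operatorname{Var}_{0,\mu}\psi\le1\Big\}. \tag{2.3}$$

When a square integrable score exists, this is its variance. By (2.1), $I(\mu)\le 1/s(0)$.

Call $\psi$ *unbiased at $\mu$* if $\dot\psi=1$ and $\beta_\psi\equiv0$. Such functions exist because, for bounded $f,g$ and $j\ne0$,

$$\operatorname{Cov}_{\theta,\mu}\big(f(X_0),g(X_j)\big)=p^2C_j(f,g;\theta),\qquad C_j(f,g;\theta)=\operatorname{Cov}\big(f(\theta+Z_0),g(\theta+Z_j)\big). \tag{2.4}$$

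The distribution of the gross errors does not appear here. Writing $\bar f=f-\int f\,dF$, we obtain for $\psi=\bar f(x_0)\bar g(x_j)$

$$\beta_\psi\equiv-2p\,C_j(f,g;0),\qquad \dot\psi=p^2\,\partial_\theta C_j(f,g;0). \tag{2.5}$$

Let $\mathcal A_1$ be the functions on $\bar{\mathbb R}$ which are a constant plus a Schwartz function. Let $\mathcal A$ be the algebra generated by the functions $g(x_j)$ with $g\in\mathcal A_1$. For $\psi\in\mathcal A$ we have $\beta_\psi\in\mathcal A_1$. Moreover $\dot\psi$, $\|\psi\|_\mu$ and $\beta_\psi$ (in supremum norm) are continuous in $\mu$.

**THEOREM 2.1.** *Let $\mu\in\mathcal M_\varepsilon$.*

(i) *If $\psi$ is unbiased at $\mu$, then $1/I(\mu)\le\|\psi\|_\mu^2$.*

(ii) *We have $1/I(\mu)=\inf\{\|\psi\|_\mu^2:\psi\in\mathcal A\text{ unbiased at }\mu\}$. This function of $\mu$ is finite and upper semicontinuous on $\mathcal M_\varepsilon$.*

(iii) *There is $\kappa\in L^2(F)$ such that $I_n(\mu,\kappa F)/n\to I(\mu)$.*

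**PROOF.** For (i), insert in (2.3) the normalized sum of the translates of $\psi$ that fit in $\{1,\dots,n\}$. For every $\eta$ this gives $I_n(\mu,\eta)\ge(n-O(1))^2/(n\|\psi\|_\mu^2+o(n))$.

Let $v(\mu)$ be the infimum in (ii). By (i), $v(\mu)\ge1/I(\mu)\ge s(0)$.

For $f(x)=x$ and $g(x)=x^2$ we have $C_k(f,f;0)=r_k$ and $\partial_\theta C_k(f,g;0)=2r_k$. Both quantities stay nonzero if $f$ and $g$ are multiplied by a sufficiently wide, smooth, even cutoff. Also $C_k(f,g;0)=0$ by parity. By (2.5), a multiple of $\bar f(x_0)\bar g(x_k)$ is unbiased, so $v(\mu)<\infty$. Likewise a multiple $\chi$ of $\bar f(x_0)\bar f(x_k)$ has $\beta_\chi\equiv1$, and $\chi$ is bounded uniformly on $\mathcal M_\varepsilon$.

A function $h$ of one coordinate has $\beta_h=h-\int h\,d\Phi$. Therefore, for any $\psi\in\mathcal A$, the function

$$\psi^\circ=\psi-\beta_\psi(x_0)-\Big(\int\beta_\psi\,d\Phi\Big)\chi$$

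has $\beta_{\psi^\circ}\equiv0$, and so $|\dot\psi^\circ|\le v(\mu)^{-1/2}\|\psi^\circ\|_\mu$. Using $F\ge(1-\varepsilon)\Phi$ and Lemma A.1 to bound the two correction terms, we get

$$|\dot\psi|\le v(\mu)^{-1/2}\|\psi\|_\mu+C\|\beta_\psi\|_{L^2(F)}, \tag{2.6}$$

with $C$ independent of $\psi$ and of $\mu\in\mathcal M_\varepsilon$. Taking $\psi$ unbiased at $\mu_0$ and letting $\mu\to\mu_0$ in (2.6) shows that $v$ is upper semicontinuous.

Regard $\dot\psi$ as a linear functional on the subspace $\{(\psi,\beta_\psi)\}$ of $\mathcal A\times L^2(F)$. By the Hahn–Banach theorem it has an extension dominated by the seminorm on the right of (2.6). Represent the second component of the extension by $-\kappa$, where $\kappa\in L^2(F)$. Then

$$\Big|\dot\psi+\int\beta_\psi\kappa\,dF\Big|^2\le\frac{\|\psi\|_\mu^2}{v(\mu)}\le\frac{n+o(n)}{v(\mu)}\operatorname{Var}_{0,\mu}\psi$$

for all $\psi\in\mathcal A$ depending on $x_1,\dots,x_n$, by Lemma A.1.

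The functional on the left is integration against a finite signed measure on $\bar{\mathbb R}^n$. The inequality between the outer terms thus extends to continuous $\psi$ by the Stone–Weierstrass theorem, and then to bounded Borel $\psi$ by Lusin's theorem. Hence $\limsup I_n(\mu,\kappa F)/n\le1/v(\mu)\le I(\mu)$. With (1.4) this proves (ii) and (iii). ∎

## 3. Minimaxity among all estimators

By Theorem 2.1 and compactness, $I_\varepsilon$ is attained, is positive, and is right continuous in ε. Theorem 1.1 therefore follows from the next two results.

**THEOREM 3.1.** *$V(\varepsilon)\le1/I_\varepsilon$.*

**PROOF.** Lemma A.2 provides estimators $\tilde\theta,\tilde p$ with errors $O_P(n^{-1/2})$. All stochastic orders in this proof are uniform in $\theta$ and $\mu\in\mathcal M_\varepsilon$.

Let $\hat F$ be the empirical distribution of the $X_i-\tilde\theta$, and let $\tilde\mu=\hat F-\tilde p\,\Phi$. Let $\mathbb P_n$ denote the average over translates within the sample. For $\psi\in\mathcal A$ define

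$$T_\psi=\tilde\theta+\mathbb P_n\psi(\cdot-\tilde\theta)-E_{0,\tilde\mu}\psi. \tag{3.1}$$

After translating the data and $\mu$, we may take $\theta=0$. Write $t=\tilde\theta$, and let $\mu^t$ be the image of $\mu$ under $w\mapsto w-t$. A second order Taylor expansion in $t$ and Lemma A.1 give

$$\mathbb P_n\psi(\cdot-t)-E_{-t,\mu^t}\psi=(\mathbb P_n-E_{0,\mu})\psi+O_P(1/n).$$

Applied to $g\in\mathcal A_1$, this yields

$$\int g\,d(\tilde\mu-\mu^t)=(\mathbb P_n-E_{0,\mu})g+O\big(\|g\|_\infty(|t|+|\tilde p-p|)\big)+O_P(1/n). \tag{3.2}$$

By (2.2), $E_{\theta,\mu}\psi$ is a smooth function of $\theta$ and of finitely many integrals $\int g\,d\mu$ with $g\in\mathcal A_1$. Expanding about $(0,\mu)$ gives

$$T_\psi=(\mathbb P_n-E_{0,\mu})\psi+t(1-\dot\psi)-\int\beta_\psi\,d(\tilde\mu-\mu^t)+O_P(1/n). \tag{3.3}$$

In particular, $T_\psi=O_P(n^{-1/2})$ for each $\psi$.

Fix $\delta>0$. By Theorem 2.1, each point of $\mathcal M_\varepsilon$ has an open neighborhood on which a single $\psi\in\mathcal A$ satisfies

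$$\|\psi\|_\mu^2<1/I_\varepsilon+\delta,\qquad |1-\dot\psi|+\|\beta_\psi\|_\infty<\delta. \tag{3.4}$$

Choose a finite subcover, with functions $\psi^{(l)}$, and a subordinate continuous partition of unity $\{w_l\}$. The conditions (3.4) are convex in $\psi$. They therefore hold at each $\mu$ for $\psi^\mu=\sum_lw_l(\mu)\psi^{(l)}$.

Metrize $\mathcal M_\varepsilon$ by $\sum_l2^{-l}\min\{1,|\int g_l\,d(\mu-\mu')|\}$, where the $g_l\in\mathcal A_1$ are dense in $C(\bar{\mathbb R})$. Let $\hat\mu\in\mathcal M_\varepsilon$ minimize this distance to $\tilde\mu$, to within $1/n$. By (3.2), $\hat\mu$ is uniformly consistent. Put

$$T=\sum_lw_l(\hat\mu)\,T_{\psi^{(l)}}.$$

Then (3.2)–(3.4) give

$$n^{1/2}T=n^{1/2}(\mathbb P_n-E_{0,\mu})\psi^\mu+\delta\,O_P(1)+o_P(1),$$

where the $O_P(1)$ term is tight uniformly in $\delta$ as well. The first term has second moment at most $1/I_\varepsilon+\delta+o(1)$. For fixed $c$, the loss in (1.3) is a bounded Lipschitz function of $n^{1/2}T$. Let $n\to\infty$, then $\delta\to0$, then $c\to\infty$. ∎

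**THEOREM 3.2.** *If $|\mu|<\varepsilon$, then $V(\varepsilon)\ge1/I(\mu)$.*

**PROOF.** We need an actual submodel whose information is controlled throughout a neighborhood of $\theta=0$. We obtain it by adding a little contamination twice.

Replacing each observation, with probability $u$, by an independent $N(0,1)$ variable changes $\mu$ into $(1-u)\mu+u\Phi$. This operation does not involve the parameters, so it cannot increase information. Fix $u>0$ so small that two applications leave the mass of $\mu$ below ε.

*First application.* Let $\nu=(1-u)\mu+u\Phi$. Since $F\le C\nu$, Theorem 2.1(iii) yields $\kappa\in L^2(\nu)$ with $\limsup I_n(\nu,\kappa\nu)/n\le I(\mu)$. The score in this direction is the conditional expectation, given the sample, of

$$\mathbf e'\Sigma_n^{-1}Z+\sum_{i=1}^n\zeta_i,\qquad \zeta_i=B_i\kappa(W_i)-(1-B_i)\frac{\int\kappa\,d\nu}{1-|\nu|}.$$

Thus $(I_n/n)^{1/2}$ is Lipschitz in $\kappa\in L^2(\nu)$, uniformly in $n$. Given $\delta>0$, we may therefore take $\kappa$ bounded, with $\limsup I_n/n<I(\mu)+\delta$.

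Consider the family $(\theta,(1+\theta\kappa)\nu)$ for $|\theta|\le Kn^{-1/2}$, with $K$ fixed. The complete data are $U_i=\theta+Z_i$, the $B_i$, and those $W_i$ with $B_i=1$. Put

$$S_D=\sum_{i\in D}\big(U_i/s(0)+\zeta_i\big).$$

By (2.1) and the boundedness of $\kappa$, the complete data score at $\theta$ differs from the centered version of $S_{\{1,\dots,n\}}$ by $o(n^{1/2})$ in $L^2$, uniformly in $\theta$. In particular, for all sufficiently long intervals $D$,

$$\operatorname{Var}_0E_0(S_D\mid X_D)\le|D|\,(I(\mu)+\delta). \tag{3.5}$$

*Second application.* Apply the replacement to this family. For large $n$ the resulting family has contamination in $\mathcal M_\varepsilon$. Let $J_n(\theta)$ be its Fisher information. We bound $J_n$ by revealing the set of positions replaced in this second step, whose law is free of $\theta$.

Fix an integer $N\ge K^2$. With probability tending to one, that set contains a run of $\lceil\log\log n\rceil$ consecutive positions within $n^{1/2}$ of each point $ln/N$, $0<l<N$. The complementary event contributes $o(n)$, since the complete data information is $O(n)$.

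Condition on a set containing such runs. Deleting the runs leaves intervals $D_1,\dots,D_N$ of lengths asymptotic to $n/N$. Let $D$ be their union. The conditional information is at most that in the original $X_D$, which is

$$\operatorname{Var}_\theta E_\theta(S_D\mid X_D)+o(n).$$

The covariances of $Z$ between different intervals form a matrix whose Hilbert–Schmidt norm tends to zero, and $\Sigma_D$ is bounded below by $\min s$. So the law of the complete data on $D$ is within $o(1)$, in total variation, of the law making the $N$ blocks independent. Under both laws $n^{-1/2}S_D$ has bounded fourth moment. By Lemma A.3, the last display equals

$$\sum_{l=1}^N\operatorname{Var}_\theta E_\theta(S_{D_l}\mid X_{D_l})+o(n).$$

On a single block, the complete data laws at $\theta$ and at 0 are within $CKN^{-1/2}$ in total variation. The fourth moments of $|D_l|^{-1/2}S_{D_l}$ are bounded independently of $N$. Lemma A.3 and (3.5) now give

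$$\limsup_n\ \sup_{|\theta|\le Kn^{-1/2}}J_n(\theta)/n\le I(\mu)+\delta+C(KN^{-1/2})^{1/3}.$$

The last term disappears as $N\to\infty$.

The van Trees inequality [5] bounds the Bayes mean squared error below by the reciprocal of the sum of the average information and the information of the prior. Take the prior proportional to $\cos^2(\pi n^{1/2}\theta/2K)$ on our interval. Its information is $\pi^2n/K^2$. If $c\ge4K^2$, the loss in (1.3) is at least $n$ times the squared error of the projection of $T$ onto that interval. Hence

$$V(\varepsilon)\ge\big(I(\mu)+\delta+\pi^2/K^2\big)^{-1}.$$

Let $K\to\infty$ and $\delta\to0$. ∎

## 4. The threshold for full efficiency

By Theorem 1.1, $V(0+)=1/I(0)$. We must decide whether some direction of contamination has finite information and is correlated with a shift.

Let $q_j$ be the Fourier coefficients of $1/s$, so that $q_0=\tau^{-2}$. They decrease geometrically, since $1/s$ is analytic. The score of a signed contamination $\eta$ is a sum with one term for each position. The following lemma shows that when $\tau^2\le\frac12$, no cancellation among these terms can keep the information small.

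**LEMMA 4.1.** *Let $\tau^2\le\frac12$ and $\eta\in L^1(\mathbb R)$. For $D=\{-L,\dots,L\}$, let $g_j(z)$ be the conditional density of $Z_j$ at $z_j$, given $Z_l=z_l$ for $l\in D\setminus\{j\}$. Put*

$$\Xi(z)=\sum_{j\in D}\eta(z_j)/g_j(z).$$

*If $E\,\Xi(Z)^2=O(L^2)$ as $L\to\infty$, then $\eta=0$ almost everywhere.*

**PROOF.** By the symmetry $Z\mapsto-Z$, it suffices to treat an interval $[x_1,x_2]$ with $x_1>0$. With $Q=\Sigma_D^{-1}$,

$$g_j(z)=(Q_{jj}/2\pi)^{1/2}\exp\{-(Qz)_j^2/(2Q_{jj})\},\qquad 1\le Q_{jj}\le\|Q\|\le1/\min s .$$

For fixed $l$, the matrix $\Sigma_D$ maps $(q_{j-l})_{j\in D}$ to the $l$th unit vector, up to a geometrically small error. Hence $\max_j|Q_{jl}-q_{j-l}|\to0$ geometrically in $L$.

Let $D'=D\setminus\{0\}$ and

$$R(z)=g_0(z)\,\Xi(z)=\eta(z_0)+\sum_{j\in D'}\eta(z_j)\frac{g_0(z)}{g_j(z)}. \tag{4.1}$$

The hypothesis says that

$$E\int\frac{R(x,Z_{D'})^2}{g_0(x,Z_{D'})}\,dx=O(L^2). \tag{4.2}$$

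We evaluate $R$ at configurations in which the other coordinates predict a large negative value of $Z_0$.

The set $J=\{j\ne0:|q_j|>\frac12\}$ is finite, and the matrix $(q_{i-j})_{i,j\in J}$ is positive definite. So there is a fixed vector $y^*$, supported on $J$, for which the numbers $d_j=q_j\sum_lq_{j-l}y^*_l$, $j\in J$, are distinct. Put $\mathbf r=(r_j)_{j\in D'}$ and

$$y=-L\mathbf r+L^{1/3}y^*.$$

Let $z(x)$ be the random vector with $z_0=x$ and $z_{D'}=Z_{D'}+y$. The zeroth column of $\Sigma_D$ is $(1,\mathbf r)$, and so, uniformly in $x\in[x_1,x_2]$ and $j\in D'$,

$$(Qz)_0=L(q_0-1)+O_P(L^{1/3}),\qquad (Qz)_j=Lq_j+O_P(L^{1/3}). \tag{4.3}$$

*Step 1: $R(z(x))$ is small.* Use the inner product $\langle y,y'\rangle=y^{\mathsf T}\Sigma_{D'}^{-1}y'$. Then $g_0(z(x))$ is a normal density in $x$, with variance $\sigma^2=1/Q_{00}$ and mean $m=\langle\mathbf r,Z_{D'}+y\rangle$. We have $\langle\mathbf r,\mathbf r\rangle=1-\sigma^2$ and $m=-L(1-\sigma^2)+O_P(L^{1/3})$.

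Shifting $Z_{D'}$ by $y$ in (4.2) introduces the factor

$$\Lambda=\exp\{-\langle y,Z_{D'}\rangle-\tfrac12\langle y,y\rangle\}.$$

The component of $y$ orthogonal to $\mathbf r$ has length $O(L^{1/3})$. Therefore

$$\log\frac{\Lambda}{g_0(z(x))}=\frac{(x-m)^2}{2\sigma^2}-\frac{m^2}{2(1-\sigma^2)}+O_P(L^{2/3}).$$

Now $\sigma^2\to\tau^2\le\frac12$ geometrically. So the coefficient of $m^2$ is nonnegative up to a geometrically small error, and $-xm/\sigma^2\ge x_1L(1-o_P(1))$. With probability tending to one, $\Lambda/g_0\ge e^{x_1L/2}$ throughout $[x_1,x_2]$. It follows from (4.2) that

$$\int_{x_1}^{x_2}R(z(x))^2\,dx\to0\quad\text{in probability}. \tag{4.4}$$

*Step 2: the terms of (4.1) with $j\notin J$ are negligible.* Since $q_0\ge2$, we have $(q_0-1)^2/q_0\ge\frac12$. For $j\in D'\setminus J$ we have $q_j^2/Q_{jj}\le\frac14$. By (4.3), with probability tending to one, $g_0/g_j\le e^{-L^2/9}$ for all such $j$ and all $x\in[x_1,x_2]$. Also $E|\eta(Z_j+y_j)|\le\|\eta\|_1$. The sum of these terms therefore tends to zero in probability, uniformly in $x$.

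*Step 3: the terms with $j\in J$ cannot cancel $\eta(x)$.* On $[x_1,x_2]$, the $j$th term has the form $c_j\exp\{\ell_jx+O(1)\}$. Here $c_j$ is free of $x$, and

$$\ell_j=-(Qz(0))_0+Q_{j0}(Qz(0))_j/Q_{jj}.$$

Consequently, for $i,j\in J$,

$$\ell_j=L\Big(1-q_0+\frac{q_j^2}{q_0}\Big)+O_P(L^{1/3}),\qquad \ell_i-\ell_j=\frac{L(q_i^2-q_j^2)+L^{1/3}(d_i-d_j)}{q_0}+O_P(1).$$

The number $q_0-q_j^2/q_0$ is the reciprocal of $\operatorname{Var}(Z_0\mid Z_l,\ l\ne0,j)$. It exceeds 1, because at least one of $Z_k,Z_{-k}$ is among the conditioning variables. Thus $|\ell_j|$ and, for $i\ne j$, $|\ell_i-\ell_j|$ tend to infinity in probability.

Choose one outcome for each $L$ so that all these convergences hold. By (4.1), (4.4) and Step 2, along a subsequence,

$$\sum_{j\in J}c_j\exp\{\ell_jx+O(1)\}\to-\eta(x)\quad\text{for almost every }x\in[x_1,x_2]. \tag{4.5}$$

Passing to a further subsequence, discard the terms with $c_j=0$. If no terms remain, we are done.

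Each remaining term, and each ratio of two of them, has logarithmic modulus $\ell(x-x^*)+O(1)$ for some $x^*$, with $|\ell|\to\infty$. We may assume that each such $\ell$ has constant sign and that each $x^*$ converges in $[-\infty,\infty]$. Then, for all but finitely many $x$, one term dominates the others, and its modulus tends to 0 or to $\infty$. The limit in (4.5) is finite almost everywhere, so it is zero. ∎

**PROOF OF THEOREM 1.2.** Let $\tau^2\le\frac12$. Theorem 2.1(iii) gives an integrable density $\eta=\kappa\phi$ with $I_n(0,\eta)/n\to I(0)<\infty$. On the window $D$, the score in this direction is

$$\mathbf e'\Sigma_D^{-1}Z_D+\Xi(Z)-|D|\int\eta.$$

Hence $E\,\Xi(Z)^2=O(L^2)$, and $\eta=0$ by Lemma 4.1. By (2.1), $I(0)=\lim I_n(0,0)/n=1/s(0)$.

Now let $\tau^2>\frac12$. Take $\eta(x)=\operatorname{sgn}x$ for $|x|\le1$, and $\eta(x)=0$ otherwise. Let $m_j=E(Z_j\mid Z_l,\ l\ne j)$, let $\phi_\tau$ be the $N(0,\tau^2)$ density, and put

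$$\xi_j=\eta(Z_j)/\phi_\tau(Z_j-m_j).$$

Then $E\xi_j^2=\int_{-1}^1E[1/\phi_\tau(x-m_j)]\,dx$. This is finite because $\operatorname{Var}m_j=1-\tau^2<\tau^2$.

The variable $\xi_j$ is a centered function of the nondegenerate Gaussian pair $(Z_j,Z_j-m_j)$. The covariances between the pairs at 0 and at $j\ne0$ are $r_j$, $0$ and $\tau^4q_j$. The maximal correlation theorem quoted in the proof of Lemma A.1 therefore gives $\operatorname{Var}\sum_1^n\xi_j\le Cn$.

Integrating first over $Z_j$, given the other coordinates, shows that $E Z_l\xi_j$ is 1 if $l=j$ and 0 otherwise. It also shows that $\int\beta_\psi\,d\eta=E[\psi\sum_1^n\xi_j]$ for $\psi=\psi(x_1,\dots,x_n)$. Therefore

$$I_n(0,-t\eta)\le\operatorname{Var}\Big(\mathbf e'\Sigma_n^{-1}Z-t\sum_1^n\xi_j\Big)\le n\Big(\frac{1-2t}{s(0)}+Ct^2\Big)+o(n).$$

A small $t>0$ gives $I(0)<1/s(0)$. ∎

Full efficiency does not require knowledge of the scale or of the correlations. Let $\mathcal R$ be a set of covariance sequences $(\gamma_j)$ which is compact under pointwise convergence. Assume that its members satisfy (1.1), with $\gamma_j$ in place of $r_j$ and with common $C,\alpha,k$.

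**COROLLARY 4.2.** *Suppose that $\operatorname{Var}(Z_0\mid Z_j,\ j\ne0)\le\gamma_0/2$ throughout $\mathcal R$, and let $\varepsilon_n\to0$, however slowly. Then for every $c$,*

$$\limsup_n\ \inf_T\ \sup_{\theta\in\mathbb R,\ \mu\in\mathcal M_{\varepsilon_n},\ \gamma\in\mathcal R}E\min\Big\{\frac{n(T-\theta)^2}{\sum_j\gamma_j},\ c\Big\}\le1 .$$

**PROOF.** By Theorems 1.2 and 2.1 and rescaling, for each $\gamma\in\mathcal R$ there is $\psi\in\mathcal A$, unbiased at $\mu=0$, with $\|\psi\|_0^2<(1+\delta)\sum_j\gamma_j$. Averaging $\psi(x)$ with $-\psi(-x)$, we may take $\psi$ odd.

Construct $T_\psi$ by (3.1), using the estimates $\tilde\gamma_j$ of Lemma A.2 in $\tilde\mu$ and in (2.2). The expansion (3.2) gains a term $O(\|g\|_\infty|\tilde\gamma_0-\gamma_0|)$, of the same order as the one already there. The expansion (3.3) gains the finite sum $-\sum_j(\tilde\gamma_j-\gamma_j)\,\partial E_{0,\mu}\psi/\partial\gamma_j$. By oddness these derivatives vanish at $\mu=0$, so the sum is $O_P(\varepsilon_nn^{-1/2})$.

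The proof of Theorem 3.1 now applies, with a partition of unity on $\mathcal R$ evaluated at a consistent estimate of $\gamma$. ∎

## 5. The least favorable distribution for small correlations

We first check that the constants in (1.5) exist. Along each ray in the closed quadrant of $(\lambda_1,\lambda_2)$, the integral of $f_0$ increases continuously from $1-\varepsilon$ to $\infty$, and strictly so once it exceeds $1-\varepsilon$. It thus equals 1 at a unique point, which depends continuously on the ray. At that point $\lambda_1A_1-\lambda_2A_2$ has opposite signs on the two axes, so it vanishes on some interior ray.

Define the bounded functions

$$a=-\phi'/f_0,\qquad b=\phi''/f_0,$$

extended to $\infty$ by continuity. The first is odd and the second even. The pair $(a,b)$ is proportional to $(x,x^2-1)$ clipped to an ellipse, as in the bounded influence estimators of [7].

We have $\lambda_1a^2+\lambda_2b^2\le1$, with equality wherever $f_0>(1-\varepsilon)\phi$. As in Huber's argument [9], every ε-contaminated normal $F$ therefore satisfies

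$$\int(\lambda_1a^2+\lambda_2b^2)\,dF\le\int(\lambda_1a^2+\lambda_2b^2)f_0=\lambda_1A_1+\lambda_2A_2 .$$

Since $\lambda_1A_1=\lambda_2A_2$, the arithmetic–geometric mean inequality gives

$$\det\operatorname{Cov}_F(a,b)\le\int a^2\,dF\int b^2\,dF\le A_1A_2. \tag{5.1}$$

**PROOF OF THEOREM 1.3.** *Upper bound.* Fix $\mu\in\mathcal M_\varepsilon$ and put

$$\Psi(f,g)=\sum_{j=1}^dr_j\big[\bar f(x_0)\bar g(x_j)+\bar g(x_0)\bar f(x_j)\big].$$

By parity, $C_j(a,b;0)=0$, and both $C_j(a,a;\theta)$ and $C_j(b,b;\theta)$ are even in $\theta$. Expanding the bivariate normal density in $r_j$ gives

$$C_j(a,a;0)=r_jA_1^2+O(r_j^2),\qquad C_j(b,b;0)=O(r_j^2),\qquad \partial_\theta C_j(a,b;0)=r_jA_1A_2+O(r_j^2).$$

Let

$$h_1=\frac{\operatorname{Cov}_F(a,b)}{\operatorname{Var}_Fb},\qquad h_2=\frac{\sum_jr_jC_j(b,b;0)}{\sum_jr_jC_j(a,a;0)},\qquad \psi=\Psi(a-h_1b,\,b)+h_1h_2\Psi(a,a).$$

Here $h_2=O(|r|)$. Also $h_1$ is bounded, because $\operatorname{Var}_Fb\ge(1-\varepsilon)\operatorname{Var}_\Phi b$. By (2.5),

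$$\beta_\psi\equiv0,\qquad\dot\psi=2p^2|r|^2(A_1A_2+o(1)).$$

The function $\psi/|r|$ is uniformly bounded, and the series defining $\|\psi\|_\mu^2$ has at most $4d+1$ nonzero terms. The law of any fixed number of consecutive observations approaches the product of its marginals in total variation, uniformly in $\mu$. Under the product law, the terms belonging to different pairs of positions are uncorrelated. Since $a-h_1b$ and $b$ are uncorrelated under $F$, we get

$$\|\psi\|_\mu^2=2|r|^2\big(\det\operatorname{Cov}_F(a,b)+o(1)\big).$$

Apply Theorem 2.1(i) to $\psi/\dot\psi$, and use (5.1) and $p\ge1-\varepsilon$. Uniformly in $\mu$,

$$1/I(\mu)\le(1+o(1))\big/\big(2(1-\varepsilon)^4A_1A_2|r|^2\big).$$

Theorem 3.1 gives the upper bound.

*Lower bound.* Fix $0<t<1$, and let $\mu$ have density $h=t(f_0-(1-\varepsilon)\phi)$. Then $p=1-t\varepsilon$, and the marginal density $f=p\phi+h$ is even. Take $\eta$ with density $p\phi'$. This direction keeps the marginal fixed to first order.

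Let $\Delta=2\sum_{j=1}^d|r_j|$, which we may assume is less than $\frac12$. The matrix $\Gamma=\Sigma_n-(1-\Delta)\mathrm{Id}$ is diagonally dominant, and hence nonnegative definite. Let $M\sim N(0,\Gamma)$, and let $\phi_*$ be the $N(0,1-\Delta)$ density. We may represent the $X_i$ as independent given $M$, with densities

$$f(x\mid M_i)=p\phi_*(x-M_i)+h(x).$$

The derivative of their joint density in the direction $(1,\eta)$ is

$$\sum_iE\Big[\{p\phi'(x_i)-p\phi_*'(x_i-M_i)\}\prod_{l\ne i}f(x_l\mid M_l)\Big]. \tag{5.2}$$

The factor in braces has expectation zero, so each term is a covariance.

We use the Gaussian covariance identity [8]: for smooth $G_1,G_2$ with bounded gradients,

$$\operatorname{Cov}(G_1(M),G_2(M))=E\big[\nabla G_1(\tilde M)'\,\Gamma\,\nabla G_2(M)\big].$$

Here $\tilde M=UM+(1-U^2)^{1/2}M^*$, where $M^*$ is an independent copy of $M$ and $U$ is independent and uniform on $(0,1)$. Applied to (5.2), this shows that the score is the conditional expectation, given the sample, of $\sum_{i\ne j}r_{i-j}G_iH_j$, where now

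$$G_i=\frac{p\phi_*''(X_i-\tilde M_i)}{f(X_i\mid M_i)},\qquad H_i=\frac{-p\phi_*'(X_i-M_i)}{f(X_i\mid M_i)}.$$

Given $(M,\tilde M)$, the pairs $(G_i,H_i)$ are independent and centered. Hence

$$I_n(\mu,\eta)\le\sum_{i\ne j}r_{i-j}^2\,E\big(G_i^2H_j^2+G_iH_iG_jH_j\big).$$

Since $f(x\mid m)\ge p\phi_*(x-m)$, the conditional second moments of $(G_i,H_i)$ are at most $C\exp\{C(M_i^2+\tilde M_i^2)\}$. Both $M_i$ and $\tilde M_i$ are $N(0,\Delta)$. By dominated convergence, as $\Delta\to0$ the expectation above tends, uniformly in $i,j,n$, to

$$p^4\Big[\int\frac{(\phi')^2}f\int\frac{(\phi'')^2}f+\Big(\int\frac{\phi'\phi''}f\Big)^2\Big].$$

The last integral vanishes by parity. Theorem 3.2 therefore gives

$$\liminf_{|r|\to0}|r|^2V(\varepsilon)\ge\Big(2p^4\int\frac{(\phi')^2}f\int\frac{(\phi'')^2}f\Big)^{-1}.$$

Letting $t\uparrow1$ completes the proof. ∎

Three conclusions may be drawn for model (1.2).

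(1) Weak correlation acts here in the opposite direction from its effect in [14]. It supplies all the information that separates a shift from asymmetric contamination, and the minimax variance is of order $|r|^{-2}$.

(2) Under (1.1) there are always estimating functions with zero influence from independent outliers. By Theorems 1.2 and 2.1, their efficiency at the clean model can be brought arbitrarily close to one exactly when $\tau^2\le\frac12$.

(3) The results rely on the gross errors being i.i.d. and independent of the Gaussian sequence. They make no claim about patches of outliers or additive outliers.

## APPENDIX

**LEMMA A.1.** *If $\psi$ depends on $L$ consecutive coordinates, then*

$$\operatorname{Var}\sum_{i=1}^n\psi_i\le CLn\operatorname{Var}\psi,\qquad \|\psi\|_\mu^2\le(L+o(L))\operatorname{Var}\psi,$$

*where $C$ and $o(L)$ do not depend on $\psi$ or $\mu$. For fixed $\psi$, the series defining $\|\psi\|_\mu^2$ converges uniformly in $\mu$, and $n^{-1}\operatorname{Var}\sum_1^n\psi_i\to\|\psi\|_\mu^2$ uniformly in $\mu$.*

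**PROOF.** The maximal correlation between square integrable functions of two jointly Gaussian families equals the maximal correlation between linear functions [10]. By (1.1), it is at most $C\alpha^l$ for the families $\{Z_i:i\le0\}$ and $\{Z_i:i\ge l\}$. Conditioning on $Z$ gives the same bound for $X$. This proves every assertion except the second inequality.

For that inequality, take $l=\lceil L^{1/2}\rceil$ and split $\sum\psi_i$ into residue classes modulo $L+l$. Each class has variance at most $(1+n/(L+l))(1+C\alpha^l)\operatorname{Var}\psi$. Adding standard deviations gives $\|\psi\|_\mu^2\le(L+l)(1+C\alpha^l)\operatorname{Var}\psi$. ∎

**LEMMA A.2.** *Let $\mathcal R$ be as described before Corollary 4.2; it may consist of one sequence. There are estimators of $\theta$, of $p$ and of each $\gamma_j$ whose errors are $O_P(n^{-1/2})$, uniformly over $\theta\in\mathbb R$, $\mu\in\mathcal M_\varepsilon$ and $\gamma\in\mathcal R$.*

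**PROOF.** Replace infinite observations by 0. By compactness, the constants of Lemma A.1 are uniform on $\mathcal R$. By (2.4), the covariance of $1\{X_0\le x\}$ and $1\{X_k\le x\}$ is

$$\frac{p^2}{2\pi}\int_0^{\gamma_k/\gamma_0}(1-u^2)^{-1/2}\exp\Big\{-\frac{(x-\theta)^2}{\gamma_0(1+u)}\Big\}\,du .$$

Its modulus decreases strictly in $|x-\theta|$.

Its sample version is formed from the empirical distribution functions of $X_i$ and of $\max(X_i,X_{i+k})$. Apply Lemma A.1 at finitely many quantiles, to both the values and the left limits, and use monotonicity. This shows that the sample version converges in probability, uniformly in $x$ and in the parameters. A maximizer $\bar\theta$ of its modulus is thus uniformly consistent.

Next, by (2.4),

$$\begin{aligned}K_j(t,t')&=Ee^{itX_0+it'X_j}-Ee^{itX_0}\,Ee^{it'X_j}\\&=p^2e^{i(t+t')\theta-\gamma_0(t^2+t'^2)/2}\big(e^{-\gamma_jtt'}-1\big).\end{aligned}$$

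Each such quantity is estimated by its sample version with error $O_P(n^{-1/2})$. We have $|K_k(1,-1)/K_k(1,1)|=e^{\gamma_k}$. Then $|K_k(1,1)|$ and $|K_k(2,2)|$ determine $p$ and $\gamma_0$, and $K_j(1,-1)$ determines $\gamma_j$. Finally $K_k(1,1)$ determines $e^{2i\theta}$, and we take the solution for $\theta$ nearest $\bar\theta$. These maps are Lipschitz near the true values, uniformly, because $p\ge1-\varepsilon$ and $\gamma_k$ is bounded away from zero. ∎

**LEMMA A.3.** *Let $S$ be a random variable and $X$ a statistic. If $ES^4\le M$ under both $P$ and $P'$, then*

$$\big|\operatorname{Var}_PE_P(S\mid X)-\operatorname{Var}_{P'}E_{P'}(S\mid X)\big|\le C_M\|P-P'\|^{1/3},$$

*where $\|\cdot\|$ denotes total variation.*

**PROOF.** Truncating $S$ at $\pm h$ changes it by at most $M^{1/2}/h$ in $L^2$, and so changes each variance by $O(1/h)$. When $|S|\le h$,

$$\operatorname{Var}E(S\mid X)=\sup_{|f|\le h}E\big[2Sf(X)-f(X)^2\big]-(ES)^2 .$$

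This changes by $O(h^2\|P-P'\|)$ on passing from $P$ to $P'$. Take $h=\|P-P'\|^{-1/3}$. ∎
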